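# Error correction and dynamic inconsistency in communication under ambiguous noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Redundancy is the usual remedy for noise. We ask whether it also works on a maxmin receiver who does not know the parameters of the noise and updates prior by prior. Long words of a fixed language are sent letter by letter through the ambiguous channel of Bauch (2023), whose parameters are drawn once per word. The *interim capacity* is the largest rate at which a language without synonyms makes all of the receiver's posteriors concentrate on the word sent. Suppose that the share of errors producing any given letter may lie anywhere between zero and a fixed bound. Then the interim capacity equals the ex-ante capacity for two letters and is strictly smaller for three or more. As the alphabet grows, the ex-ante capacity diverges while the interim capacity converges to an explicit relative entropy, and we determine the leading correction. If the sender may garble their own words with vanishing probability, the gap shrinks to at most $-\log(1-\overline p)$ per letter, where $\overline p$ is the largest error probability.

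## 1 Introduction

Speakers who fear being misheard add redundancy to what they say. Since Shannon (1948) it is known that this makes misunderstandings arbitrarily rare as long as information is sent at a rate below the capacity of the channel. The conclusion survives if the channel is only known to lie in a set (Blackwell et al., 1959). It presumes, however, that the receiver follows a decoding rule chosen in advance.

An ambiguity averse receiver need not do so. Bauch (2023) studies a game of common interest in which a message is replaced, with an unknown probability, by a draw from an unknown error distribution. A receiver who updates prior by prior selects a new worst case after each message and may react less than planned. In this article we ask whether error correction can remove this inconsistency, and how much speed it costs. We call a language *convincing* if, with high probability, every posterior of the receiver is nearly certain of the sender's meaning.

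We assume that any one letter may account for an arbitrarily small share of the errors, or for a share of up to $\gamma$. Let $\overline p$ be the largest error probability and $q$ the number of letters. Ex ante, the agents can transmit $(1-\overline p)\log q+O(1)$ nats per letter. For convincing languages without synonyms, we show that the best rate is

$$
D\cdot\Big(1-\frac{1+o(1)}{\log q}\Big)\quad\text{as } q\to\infty,\qquad D=\min_{0\le g\le\gamma}\mathrm{KL}(1-\overline p+\overline pg\,\|\,\overline pg),
$$

where $\mathrm{KL}$ is the relative entropy of two coins. No alphabet reaches the rate $D$. Moreover, dynamic inconsistency is free of cost exactly when there are two letters.

The reason is that, for each letter, the receiver entertains a prior under which that letter is almost never produced by mistake. To be believed, a word must therefore be a best match to the received word in every letter separately. A single letter is a rare symbol, and the information carried by one occurrence of a rare symbol is bounded.

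Synonyms change the picture. If the sender deliberately misspells words with vanishing probability, the receiver can blame the sender for any error that their prior finds implausible for the channel. For every alphabet and every set of error distributions, this recovers the ex-ante capacity up to $-\log(1-\overline p)$.

Our framework combines the Voronoi languages of Jäger et al. (2011), the channel of Blume et al. (2007) and the preferences of Gilboa and Schmeidler (1989) as in Bauch (2023). Hernández and von Stengel (2014) study codes as strategies under a known channel. Prior-by-prior updating (Pires, 2002) is known to dilate beliefs, to depart from ex-ante optimality and to obstruct learning (Seidenfeld and Wasserman, 1993; Augustin, 2003; Reshidi et al., 2025). Kellner and Le Quement (2018) and Beauchêne et al. (2019) let a sender exploit such a receiver by ambiguous randomization. Our sender randomizes with known probabilities.

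The closest technical literature concerns mismatched decoding, see Csiszár and Narayan (1995) and the survey of Scarlett et al. (2020). There the receiver uses one possibly wrong likelihood. Asadi Kangarshahi and Guillén i Fàbregas (2021) give a single-letter upper bound on the resulting capacity, and Molina and Guillén i Fàbregas (2026) study a receiver who samples from one wrong posterior. Abbe and Zheng (2010) and Patel et al. (2025) let one decoder face a set of channels. Here one code has to work for every pair of a true and a believed channel, and our upper bound comes from imposing $q$ beliefs at once. We are not aware of earlier work on this capacity. For fixed $g$, the relative entropy above is the capacity per unit cost of Verdú (1990). Our construction borrows his repetition of a costly symbol and combines it with binning as in Marton (1979).

Section 2 sets up the model and Section 3 defines the capacities. Section 4 contains the main results and an example, and Section 5 concludes. All proofs are in the Appendix.

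## 2 Model

A sender observes a state $t$ in a compact convex set $T\subseteq\mathbb R^L$ with prior $\mu_0$. A receiver takes an action $s\in T$, and both lose $\|t-s\|^2$ in the Euclidean norm. Words are elements of $\mathcal A^n$, where the alphabet $\mathcal A$ has $q\ge2$ letters. If $v$ is sent, $w$ is received with probability

$$
\varepsilon^\theta(w\mid v)=\prod_{i=1}^n\big[(1-p)\,\mathbb 1_{v_i}(w_i)+p\,G(w_i)\big].\tag{1}
$$

The parameter $\theta=(p,G)$ is the same for all letters of a word. It is only known to lie in $\Theta=\mathcal P\times\mathcal G$, where $\mathcal P=[\underline p,\overline p]\subseteq(0,1)$ and $\mathcal G\subseteq\Delta(\mathcal A)$ is compact. The case $n=1$ is the channel of Bauch (2023).

Let $G_{x,g}$ put mass $g$ on the letter $x$ and spread the rest evenly over the other letters.

**Definition 1.** The set $\mathcal G$ has *range* $\gamma\in(0,1]$ if $G(x)\le\gamma$ for all $G\in\mathcal G$ and $x\in\mathcal A$, and if $G_{x,g}\in\mathcal G$ for all $x\in\mathcal A$ and $g\in[0,\gamma]$.

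This requires $q\ge1+1/\gamma$ and implies that $\mathcal G$ contains the uniform distribution. Full uncertainty, $\mathcal G=\Delta(\mathcal A)$, has range $1$. The smallest set of range $\gamma$ lies within total variation distance $\gamma$ of the uniform distribution, so slight ambiguity is covered as well.

The state space is divided into $N$ *categories* of equal prior probability, with centers of gravity $\alpha_1,\dots,\alpha_N$. A *language* assigns to each category $k$ a distribution $\pi(\cdot\mid k)$ over words. Its *rate* is $\frac1n\log N$. It is *plain* if it assigns a single word to each category and different words to different categories. These words form its *vocabulary*, and we identify them with their categories. As in Section 4 of Bauch (2023), the language is fixed in advance and we study the receiver's reply to it.

We write $\mathbf k,\mathbf v,\mathbf w$ for the random category, word sent and word received, and $\mathbb E_\theta$ for the expectation when $\theta$ is true. Logarithms are natural, $H$ denotes entropy, and

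$$
h(r)=-r\log r-(1-r)\log(1-r),\qquad \mathrm{KL}(a\|b)=a\log\tfrac ab+(1-a)\log\tfrac{1-a}{1-b}.
$$

## 3 Ex-ante and Interim Capacity

### 3.1 Doubt and Best Replies

After observing $w$, the receiver holds a posterior $\mu^\theta_w$ over categories for each $\theta\in\Theta$ that gives $w$ positive probability. Their *doubt* about category $k$ is

$$
\kappa(k,w)=\sup_\theta\big(1-\mu_w^\theta(k)\big).
$$

Doubt governs the receiver's behavior. Suppose that $\mathbb E[\|t-\alpha_k\|^2\mid\mathbf k=k]$ is the same for all categories. This number is the loss without noise. The interim worst-case loss exceeds it by

$$
\mathcal E(w)=\min_s\sup_\theta\sum_k\mu_w^\theta(k)\,\|\alpha_k-s\|^2,
$$

and the minimizer is the interim best reply $\alpha_{\rm int}(w)$.

**Proposition 1.** *Suppose in addition that the distances between distinct centers lie in $[\underline d,\overline d]$. Then for every language and every $\theta$,*

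$$
\tfrac18\underline d^{\,2}\,\mathbb E_\theta\kappa(\mathbf k,\mathbf w)\le\mathbb E_\theta\mathcal E(\mathbf w)\le\overline d^{\,2}\,\mathbb E_\theta\kappa(\mathbf k,\mathbf w),
$$

*and $\mathbb E_\theta\|\alpha_{\rm int}(\mathbf w)-\alpha_{\mathbf k}\|^2\le\mathbb E_\theta\mathcal E(\mathbf w)$.*

Up to the scale of the problem, the receiver thus evaluates their situation as if there were no noise exactly when doubt is small. They then also act as if there were none.

### 3.2 Three Capacities

**Definition 2.** A sequence of languages, one for each $n$, is *decodable* if there are guessing rules $\hat k$ with $\sup_\theta\mathbb P_\theta(\hat k(\mathbf w)\neq\mathbf k)\to0$. It is *convincing* if $\sup_\theta\mathbb E_\theta\kappa(\mathbf k,\mathbf w)\to0$. Taking the supremum of $\liminf_n\frac1n\log N$

- over decodable sequences gives the *ex-ante capacity* $C_{\rm ex}$,
- over convincing sequences of plain languages gives the *interim capacity* $C_{\rm int}$,
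- over all convincing sequences gives the *interim capacity with synonyms* $C_{\rm syn}$.

At most one category has doubt below $\frac12$, and guessing it shows that $C_{\rm int}\le C_{\rm syn}\le C_{\rm ex}$. The last quantity is the classical compound capacity. By Blackwell et al. (1959),

$$
C_{\rm ex}=\max_{P\in\Delta(\mathcal A)}\min_{\theta\in\Theta}I(P,\theta),\tag{2}
$$

where $I(P,\theta)$ is the mutual information between a letter drawn from $P$ and the letter received. The converse follows from Fano's inequality and covers randomizing senders.

**Proposition 2.** *If $\mathcal G$ contains the uniform distribution, then with $u=\overline p\,(1-1/q)$,*

$$
C_{\rm ex}=\log q-h(u)-u\log(q-1)=(1-\overline p)\log q+O(1).
$$

## 4 Dynamic Inconsistency

### 4.1 Words are checked letter by letter

Let $A_x(v,w)=\#\{i:v_i=w_i=x\}$ count the agreements in the letter $x$. If $G$ has full support, (1) can be written as

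$$
\varepsilon^\theta(w\mid v)=\exp\Big(\sum_x\lambda_xA_x(v,w)\Big)\prod_ipG(w_i),\qquad\lambda_x=\log\Big(1+\frac{1-p}{pG(x)}\Big).\tag{3}
$$

The weight $\lambda_x$ measures how much the belief $\theta$ trusts the letter $x$.

**Lemma 1.** *Let $\mathcal G$ have range $\gamma$ and let the language be plain. If $A_x(v',w)>A_x(v,w)$ for some letter $x$ and some words $v,v'$ of the vocabulary, then $\kappa(v,w)=1$.*

This already defeats the most familiar form of redundancy. Let the state be uniform on $[-\frac12,\frac12]$, let $\mathcal G=\Delta(\{\mathsf L,\mathsf R\})$, and report the sign of the state by $\mathsf{LL}\cdots\mathsf L$ or $\mathsf{RR}\cdots\mathsf R$. If $\overline p<\frac12$, a majority vote decodes this language. But once both letters occur in $w$, the receiver doubts both words completely and takes the pooling action $0$. If the true $G$ has full support, the probability of this event tends to one.

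### 4.2 The interim capacity is bounded

Observing only whether a position carries the letter $x$ turns (1) into a binary channel. For $p=\overline p$ and $G(x)=g$, the letter $x$ is received with probability $a_g=1-\overline p+\overline pg$ if it was sent, and with probability $b_g=\overline pg$ otherwise. If it is sent with probability $r$, the mutual information of this channel is

$$
I_g(r)=h\big(ra_g+(1-r)b_g\big)-rh(a_g)-(1-r)h(b_g).
$$

Put

$$
D=\min_{0\le g\le\gamma}\mathrm{KL}(a_g\|b_g)\in(0,\infty),\qquad c_q=\frac{\log q}{q\,h(1/q)}<1.
$$

**Theorem 1.** *Let $\mathcal G$ have range $\gamma$. Then*

$$
C_{\rm int}\le\frac{\log q}{h(1/q)}\,\min_{0\le g\le\gamma}I_g(1/q)\le c_qD<D.\tag{4}
$$

*Furthermore, $C_{\rm int}=C_{\rm ex}$ if $q=2$, and $C_{\rm int}<C_{\rm ex}$ if $q\ge3$.*

Two letters are special because, among words using both equally often, the counts $A_{\mathsf L}$ and $A_{\mathsf R}$ induce the same ranking. The same observation underlies the result of Csiszár and Narayan (1995) on mismatched decoding for binary channels.

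**Remark 1.** The loss of capacity does not need priors on the boundary of the simplex. Fix $q$, $\overline p$ and $\gamma$ with $q\ge 1+1/\gamma$, and suppose only that $G_{x,g}\in\mathcal G$ for all $x$ and all $g\in[g_0,\gamma]$. Then the first inequality of (4) holds up to a term that vanishes as $g_0\to0$. In particular, $C_{\rm int}<C_{\rm ex}$ for $q\ge3$ and small $g_0>0$.

Our main result is that the bound $c_qD$ is sharp for large alphabets, including its leading correction.

**Theorem 2.** *Fix $\overline p$ and $\gamma$, and for each $q\ge1+1/\gamma$ let $\mathcal G$ have range $\gamma$. As $q\to\infty$,*

$$
C_{\rm int}=D\cdot\Big(1-\frac{1+o(1)}{\log q}\Big).
$$

*In particular, $C_{\rm int}/C_{\rm ex}\to0$.*

The languages attaining this rate repeat each letter about $(\log q)/D$ times in a row. They also contain a separate error-correcting code for the positions of each letter, so that every letter passes the test of Lemma 1 by itself.

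### 4.3 Rare slips restore the capacity up to a constant

Lemma 1 concerns doubt about the word sent. The agents only care about its meaning, and synonyms allow the two to come apart.

**Theorem 3.** *For every alphabet and every compact $\mathcal G$,*

$$
C_{\rm ex}+\log(1-\overline p)\le C_{\rm syn}\le C_{\rm ex}.
$$

*Every positive rate below the left-hand side is achieved by convincing languages in which each category uses one fixed word with probability at least $1-n^{-2}$.*

With the remaining probability the sender *slips* and passes the word through a noisy channel of their own. Whatever the receiver believes about $\theta$, they can then explain $w$ as a slip that was transmitted without error. This explanation costs a likelihood factor of $(1-\overline p)^n$, up to a polynomial, which is the only loss in the theorem. In the setting of Theorem 2 we obtain $C_{\rm syn}/C_{\rm ex}\to1$.

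### 4.4 Example

We extend the company of Bauch (2023) to $L$ products. The optimal production changes are uniform on $[-\frac12,\frac12]^L$, and the analytics team recommends lowering or raising each one. The $2^L$ categories are the orthants, so $\underline d=\frac12$ and $\overline d=\frac12\sqrt L$. By Proposition 1, management's expected excess loss, summed over products, can vanish only if the language is convincing. Conversely, the languages we construct have expected doubt $o(1/n)$, so for them it does vanish.

Let the report use $26$ letters, with $\overline p=0.1$ and full uncertainty about $G$. The table gives the capacities in recommendations per letter, that is, divided by $\log2$.

| Receiver and language | Recommendations per letter |
|---|---|
| Ex ante | about $3.80$ |
| Interim, plain | at most $2.38$ |
| Interim, plain, any alphabet | less than $3.33$ |
| Interim, with slips | at least $3.64$ |

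A team that occasionally misspells its reports on purpose can convince management of more with $26$ letters than a team using a plain language can with any alphabet.

## 5 Conclusion & Discussion

Error correction can remove the effect of ambiguous noise on a dynamically inconsistent receiver. If the error distributions have range $\gamma$ and the language is plain, this costs speed as soon as there are three letters, and the rate stays below $D$ for all alphabets. Rare deliberate slips reduce the cost to an additive constant.

We have not determined $C_{\rm int}$ exactly for a fixed $q\ge3$, nor whether $C_{\rm syn}=C_{\rm ex}$. Our languages are agreed upon in advance, and we do not claim that they are exact best replies of the sender. It would also be interesting to let Nature draw new parameters for every letter.

## Appendix A: Two entropy inequalities

The first lemma compares the entropy of a word with the entropies of the positions of its letters.

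**Lemma A1.** *Every $P\in\Delta(\mathcal A)$ satisfies $H(P)\le c_q\sum_xh(P(x))$. For $q\ge3$ the inequality is strict if $P=(1-u,\frac u{q-1},\dots,\frac u{q-1})$ with $0<u<1-\frac1q$. Moreover, if $\mathbf v$ is a random word and $B^x=(\mathbb 1_x(\mathbf v_i))_{i\le n}$, then*

$$
H(\mathbf v)\le c_q\sum_xH(B^x).
$$

*Proof.* For $q=2$ the first claim is an identity. Let $q\ge3$ and put $M=q-1$ and

$$
r=\frac1{c_q}-1=\frac{M\log(1+1/M)}{\log q}\in(0,1).
$$

We must show that $\sum_x\varphi(P(x))\ge0$, where $\varphi(z)=rz\log z-(1-z)\log(1-z)$.

Since $\varphi''(z)=r/z-1/(1-z)$, the function $\varphi$ is strictly convex up to $z_0=r/(1+r)$ and strictly concave beyond. A minimizing $P$ has at most one coordinate above $z_0$, as two such coordinates could be moved apart. Its coordinates in $[0,z_0]$ are equal, as they could otherwise be averaged. It therefore suffices to study $F(u)=\varphi(1-u)+M\varphi(u/M)$ on $[0,1]$. We have

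$$
F''(u)=\frac{(M-r)u-M(1-r)}{u(1-u)(M-u)},
$$

so $F$ is strictly concave on $[0,u_0]$ and strictly convex on $[u_0,1]$ for some $u_0\in(0,1)$.

Also $F(0)=0$, and $F(u^*)=F'(u^*)=0$ at $u^*=M/q$. If $u^*\le u_0$, strict concavity would give $F(0)<0$. Hence $u^*>u_0$, and $F>0$ on $[u_0,1]\setminus\{u^*\}$ by convexity. Concavity then gives $F>0$ on $(0,u_0]$. This proves the first two claims.

Applying the first claim to conditional distributions yields

$$
H(\mathbf v_i\mid\mathbf v_{<i})\le c_q\sum_xH(B_i^x\mid\mathbf v_{<i})\le c_q\sum_xH(B_i^x\mid B^x_{<i}).
$$

Summing over $i$ proves the last claim. ∎

The second lemma is a Fano inequality that tolerates ties and near ties, in the spirit of Sudakov minoration. It is needed because Lemma 1 does not force the best match in a letter to be unique.

**Lemma A2.** *Fix $\overline p$ and $g\in(0,1)$. There is a function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$ such that the following holds for all $n$ and $\delta>0$. Let $B$ be a random vector with support $\mathcal B\subseteq\{0,1\}^n$. Given $B$, let $Z_1,\dots,Z_n$ be independent bits, where $Z_i$ has mean $a_g$ if $B_i=1$ and mean $b_g$ otherwise. If*

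$$
\mathbb E\Big[\max_{B'\in\mathcal B}\langle B',Z\rangle-\langle B,Z\rangle\Big]\le\delta n,
$$

*then $H(B)\le\sum_iI_g(\mathbb P(B_i=1))+n\,\omega(\delta)$.*

*Proof.* Since $H(B)\le n\log 2$, we may assume that $\tau=\sqrt\delta$ is small. As $0<b_g<a_g<1$, we can generate $Z$ in two stages. First pass $B$ through the binary channel with parameters $\frac{a_g-\tau/2}{1-\tau}$ and $\frac{b_g-\tau/2}{1-\tau}$ to obtain $Z^\circ$. Then replace each coordinate, independently with probability $\tau$, by a fair coin.

Let $r_i=\mathbb P(B_i=1\mid B_{<i},Z^\circ)$. Define $\tilde Z$ from $Z^\circ$ in the same way as $Z$, except that the $i$-th coin has mean $\frac12(1+B_i-r_i)$. Given $(Z^\circ,B_{<i},\tilde Z_{<i})$, the bit $B_i$ still has mean $r_i$, so this coin is conditionally fair. Hence $\tilde Z$ has the same law as $Z$, and

$$
\mathbb E\max_{B'\in\mathcal B}\langle B',Z\rangle\ge\mathbb E\langle B,\tilde Z\rangle=\mathbb E\langle B,Z\rangle+\frac\tau2\sum_i\mathbb E[r_i(1-r_i)].
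$$

The hypothesis gives $\sum_i\mathbb E[r_i(1-r_i)]\le2\tau n$. Since $\min\{r,1-r\}\le2r(1-r)$ and $h$ is concave,

$$
H(B\mid Z^\circ)=\sum_i\mathbb E\,h(r_i)\le n\,h(4\tau).
$$

The first stage is memoryless, so $H(B)-H(B\mid Z^\circ)\le\sum_iI(B_i;Z_i^\circ)$. As $\tau\to0$, each summand converges to $I_g(\mathbb P(B_i=1))$, uniformly in the law of $B_i$. ∎

## Appendix B: Proofs and Calculations

We use two reductions throughout. A bound on posterior odds that holds for all $p\le\overline p$ and all $G\in\Delta(\mathcal A)$ of full support extends by continuity to every $\theta$ that gives $w$ positive probability. Further, appending the same letters to every word does not increase doubt. It is thus enough to construct languages for word lengths in an arithmetic progression.

The following standard consequence of the method of types (Csiszár and Körner, 2011) makes random constructions work for all $\theta$ at once.

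**Lemma B1.** *There is a set $\Theta_n\subseteq\Theta$ with at most $(n+1)^{q^2}$ elements such that $\varepsilon^\theta(w\mid v)\le\sum_{\theta'\in\Theta_n}\varepsilon^{\theta'}(w\mid v)$ for all $\theta,v,w$. Consequently, for every $f\ge0$ and every word $v$,*

$$
\sup_\theta\mathbb E_\theta[f(\mathbf w)\mid v]\le\sum_{\theta\in\Theta_n}\mathbb E_\theta[f(\mathbf w)\mid v].
$$

*Proof.* The function $\theta\mapsto\varepsilon^\theta(w\mid v)$ depends only on how often each pair of letters occurs as $(v_i,w_i)$. Choose one maximizer for each table of counts. ∎

**Proof of Proposition 1.** The action $s=\alpha_k$ gives $\mathcal E(w)\le\overline d^{\,2}\kappa(k,w)$. The last claim holds because the true posterior is one of the receiver's posteriors.

Let $\hat k(w)$ be a category whose center is nearest to $\alpha_{\rm int}(w)$. All other centers are at distance at least $\underline d/2$ from this action, so $\mathcal E(w)\ge\frac14\underline d^{\,2}\kappa(\hat k(w),w)$. Moreover, $\mathbb P_\theta(\mathbf k\ne\hat k(w)\mid w)\le\kappa(\hat k(w),w)$. Hence $\mathbb E_\theta\kappa(\mathbf k,\mathbf w)\le2\,\mathbb E_\theta\kappa(\hat k(\mathbf w),\mathbf w)$, and the lower bound follows. ∎

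**Proof of Proposition 2.** The stated number is the capacity of the symmetric channel with $p=\overline p$ and uniform $G$, attained by uniform $P$. It therefore bounds (2) from above.

For uniform $P$, the map $G\mapsto I(P,(p,G))$ is convex and invariant under permutations of the letters, so the uniform $G$ minimizes it. As a function of $p$, the mutual information is convex, nonnegative and zero at $p=1$, hence nonincreasing. This gives the lower bound. ∎

**Proof of Lemma 1.** Take $G=G_{x,g}$ in (3) and let $g\downarrow0$. Then $\lambda_x\to\infty$ while the other weights stay bounded. The posterior odds of $v'$ against $v$ tend to infinity. ∎

**Proof of Theorem 1.** *Upper bound.* Take a convincing sequence of plain languages, and choose $\delta_n\downarrow0$ with $\sup_\theta\mathbb E_\theta\kappa\le\delta_n$. Fix $g\in(0,\gamma)$ and a letter $x$, and let the true channel be $(\overline p,G_{x,g})$. Put $B_i^x=\mathbb 1_x(\mathbf v_i)$ and $Z_i^x=\mathbb 1_x(\mathbf w_i)$.

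The pair $(B^x,Z^x)$ is distributed as in Lemma A2, and $\langle B^x,Z^x\rangle=A_x(\mathbf v,\mathbf w)$. By Lemma 1, the word $\mathbf v$ maximizes $A_x(\cdot,\mathbf w)$ over the vocabulary except with probability at most $\delta_n$. Lemma A2 therefore gives

$$
H(B^x)\le\sum_iI_g(\mathbb P(\mathbf v_i=x))+n\,\omega(\delta_n).
$$

This inequality involves only the law of $\mathbf v$, so we may sum it over $x$ although the true channel depended on $x$. Lemma A1 and the concavity of $I_g$ yield

$$
\log N=H(\mathbf v)\le c_q\,qn\,\big(I_g(1/q)+\omega(\delta_n)\big).\tag{5}
$$

Letting $n\to\infty$ and using continuity in $g$ proves the first inequality of (4). The second holds because $I_g$ is concave with $I_g(0)=0$ and $I_g'(0)=\mathrm{KL}(a_g\|b_g)$.

*Three or more letters.* Send a uniform letter $X$ through the channel with $p=\overline p$ and uniform $G$, and call the output $Y$. The posterior of $X$ has the form for which Lemma A1 is strict, with $u=\overline p(1-1/q)$. Hence

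$$
H(X\mid Y)<c_q\sum_xH(\mathbb 1_x(X)\mid Y)\le c_q\sum_xH(\mathbb 1_x(X)\mid\mathbb 1_x(Y))=\log q-\frac{\log q}{h(1/q)}I_{1/q}(1/q).
$$

As $C_{\rm ex}=\log q-H(X\mid Y)$, the first bound in (4) is strictly below $C_{\rm ex}$.

*Two letters.* Put $u=\overline p/2$ and $\lambda^*=\log\frac{1-u}u$, and fix a positive rate $R<C_{\rm ex}=\log2-h(u)$. Call a word *balanced* if it contains each letter $n/2$ times, and let $d$ be the Hamming distance.

For balanced $v$, the difference $A_{\mathsf L}(v,w)-A_{\mathsf R}(v,w)$ does not depend on $v$, and the sum of the two counts is $n-d(v,w)$. By (3), the odds of a balanced $v'$ against $v$ are $e^{\lambda(d(v,w)-d(v',w))}$ with $\lambda=\frac12(\lambda_{\mathsf L}+\lambda_{\mathsf R})$. Convexity of $g\mapsto\log(1+\frac{1-p}{pg})$ gives $\lambda\ge\lambda^*$.

Draw $\lceil e^{nR}\rceil$ balanced words $v(k)$ independently and uniformly, and put

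$$
f(k,w)=\min\Big\{1,\sum_{j\ne k}e^{\lambda^*(d(v(k),w)-d(v(j),w))}\Big\}.
$$

If $f<1$, all exponents are negative. Hence $\kappa\le f$, and this remains true after discarding other words.

Under every true channel, $d(v(k),\mathbf w)$ has mean $np/2\le nu$. By Hoeffding's inequality it exceeds $n(u+\eta)$ with probability at most $e^{-2\eta^2n}$. There are at least $2^n/(n+1)$ balanced words, so $\mathbb E\,e^{-\lambda^*d(v(j),w)}\le(n+1)(2(1-u))^{-n}$ for every $w$. Averaging also over the vocabulary,

$$
\mathbb E\,\mathbb E_\theta[f(k,\mathbf w)\mid v(k)]\le e^{-2\eta^2n}+(n+1)\,e^{n(R+h(u)-\log2+\lambda^*\eta)}.
$$

For small $\eta>0$ this is exponentially small. By Lemma B1 and Markov's inequality, there is a draw in which $\sup_\theta\mathbb E_\theta[f(k,\mathbf w)\mid v(k)]$ is exponentially small for at least half of the words. Keep these. They are distinct, since a repeated word has $f\equiv1$. The resulting languages are plain and convincing, and their rate tends to $R$. ∎

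**Proof of Remark 1.** Under the belief $(\overline p,G_{x,g_0})$, the letter $x$ has a weight $\lambda$ and all other letters have a common weight $\lambda'$, with $\lambda'/\lambda\to0$ as $g_0\to0$. If $\kappa(v,w)\le\frac12$, no word $v'$ is more likely than $v$ under this belief, so (3) gives $A_x(v',w)-A_x(v,w)\le n\lambda'/\lambda$.

For any fixed $g\in(0,\gamma)$ and $g_0\le g$, inequality (5) thus holds with $\lambda'/\lambda+2\delta_n$ in place of $\delta_n$. Let $n\to\infty$, then $g_0\to0$, and finally optimize over $g$. For $g_0\le1/q$, the value of $C_{\rm ex}$ is still given by Proposition 2. ∎

**Proof of Theorem 2.** Since $q\,h(1/q)=\log q+1+o(1)$, the upper bound follows from (4). We prove the lower bound in five steps.

*Step 1: Bounded trust suffices.* For $p\le\overline p$ and $g\in[0,\gamma]$ put

$$
J(\beta,p,g)=\beta(1-p+pg)-\log(1-pg+pge^\beta).
$$

We claim that there is $\beta^*<\infty$, depending only on $\overline p$ and $\gamma$, such that $J(\beta,p,g)=D$ always has a solution $\beta\in(0,\beta^*]$.

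The function $J$ vanishes at $\beta=0$ and is nonincreasing in $p$ for $\beta\ge0$. By continuity and compactness, it is enough to find, locally in $g$, a bounded $\beta$ with $J(\beta,\overline p,g)\ge D$. We have $\sup_{\beta\ge0}J(\beta,\overline p,g)=\mathrm{KL}(a_g\|b_g)\ge D$. For $0<g<1$ the supremum is attained at

$$
\beta=\log\frac{a_g(1-b_g)}{b_g(1-a_g)},
$$

which is continuous in $g$. At $g=0$ the supremum is infinite. If $\gamma=1$, it also exceeds $D$ strictly at $g=1$, because the derivative of $g\mapsto\mathrm{KL}(a_g\|b_g)$ tends to $+\infty$ there. At these endpoints, some finite $\beta$ gives $J>D$ on a neighborhood. This proves the claim.

*Step 2: Words made of blocks.* For large $q$ put

$$
\tau=\tfrac12(\log q)^{2/3},\qquad\ell=\Big\lfloor\frac{\log q-2\tau}D\Big\rfloor,\qquad\eta=e^{-\tau}+(1+\beta^*\ell)\,e^{-2\tau^2/(\ell\beta^{*2})},
$$

and $\rho=1+\log q-\ell D+\eta$. Then $\ell\sim(\log q)/D$ and $\eta\to0$ as $q\to\infty$.

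Now fix $q$ and let $n=\ell qm$ with $m\to\infty$. Split the positions into $qm$ blocks of length $\ell$. Let $\mathcal S$ be the set of partitions $S=(S_x)_{x\in\mathcal A}$ of the blocks into sets of size $m$. Thus $\log\#\mathcal S=qm\log q-o(m)$. We identify $S$ with the word that fills each block of $S_x$ with the letter $x$.

Let $Y_j^x$ count the letters $x$ received in block $j$, and put $Y^x(R)=\sum_{j\in R}Y_j^x$ for a set $R$ of blocks. Then $A_x(S,w)=Y^x(S_x)$.

Fix the word sent $S$, a letter $x$ and a true channel $(p,G)$. Take $\beta$ from Step 1 for $g=G(x)$, and set

$$
\Lambda_j=\beta Y_j^x-\ell\log(1-pg+pge^\beta),\qquad\xi_j=e^{\Lambda_j}/q.
$$

These variables are independent across blocks. For $j\notin S_x$ we have $\mathbb E\xi_j=1/q$, and for $j\in S_x$ we have $\mathbb E\Lambda_j=\ell D$. Moreover,

$$
\sum_{\#R=m}e^{\beta(Y^x(R)-Y^x(S_x))}=\frac{\sum_{\#R=m}\prod_{j\in R}\xi_j}{\prod_{j\in S_x}\xi_j}\le\prod_{j\notin S_x}(1+\xi_j)\prod_{j\in S_x}\frac{1+\xi_j}{\xi_j}.\tag{6}
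$$

The expected logarithm of the first product on the right is at most $m$.

For $j\in S_x$, Hoeffding's inequality gives $\mathbb P(\Lambda_j>\ell D+\tau)\le e^{-2\tau^2/(\ell\beta^{*2})}$. Outside this event $\xi_j\le e^{-\tau}$, and in any case $\log(1+\xi_j)\le1+\beta^*\ell$. Hence $\mathbb E\log(1+\xi_j)\le\eta$, while $-\mathbb E\log\xi_j=\log q-\ell D$.

The logarithm of the right-hand side of (6) therefore has mean at most $m\rho$. It is a sum of $qm$ independent terms, bounded uniformly in $m$, $S$, $x$ and $\theta$. By Hoeffding's inequality again, (6) is at most $e^{m(\rho+\eta)}$ except with probability $e^{-cm}$, where $c>0$ does not depend on $m,S,x,\theta$.

*Step 3: A code for each letter.* Color all sets of $m$ blocks independently and uniformly with $\lceil e^{m(\rho+2\eta)}\rceil$ colors. Define

$$
f_x(S,w)=\sum_Re^{\beta^*(Y^x(R)-Y^x(S_x))},\qquad f(S,w)=\min\Big\{1,\sum_xf_x(S,w)\Big\},
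$$

where $R$ runs through the sets other than $S_x$ that have the color of $S_x$.

If the corresponding sum with $\beta$ in place of $\beta^*$ is below one, all its exponents are negative and it bounds $f_x$ from above. Whenever (6) is at most $e^{m(\rho+\eta)}$, the mean of that sum over colorings is at most $e^{-\eta m}$. Thus, for every $\theta$ and $S$,

$$
\mathbb E\,\mathbb E_\theta[f(S,\mathbf w)\mid S]\le q\,(e^{-cm}+e^{-\eta m}).
$$

By Lemma B1 and Markov's inequality, we can fix a coloring such that $\sup_\theta\mathbb E_\theta[f(S,\mathbf w)\mid S]$ is exponentially small in $m$ for at least half of all $S\in\mathcal S$. Call these words *good*.

*Step 4: The vocabulary.* Call a letter *distrusted* by a belief if $\lambda_x<\beta^*$. This requires

$$
G(x)>\frac{1-\overline p}{\overline p\,(e^{\beta^*}-1)}.
$$

No belief therefore distrusts more than $K$ letters, where the positive integer $K$ does not depend on $q$.

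Join two elements of $\mathcal S$ if they differ in at most $K$ of their $q$ sets. Each element has fewer than $q^KK^{Km}$ neighbors, so a greedy procedure splits $\mathcal S$ into at most $q^KK^{Km}$ classes without internal edges. Group the good words by their class and by the colors of their $q$ sets. Take a largest group as the vocabulary. Its size satisfies

$$
N\ge\frac{\#\mathcal S}{2\,q^KK^{Km}\,\lceil e^{m(\rho+2\eta)}\rceil^q}.
$$

As $m\to\infty$, the lower limit of the rate is at least

$$
\frac{\log q-\rho-2\eta-(K\log K)/q}\ell=D-\frac{1+3\eta+(K\log K)/q}\ell.
$$

As $q\to\infty$, this equals $D\,(1-(1+o(1))/\log q)$.

*Step 5: The language is convincing.* Let $S$ be in the vocabulary and suppose that $f(S,w)<1$. Under any belief of full support, the posterior odds against $S$ are

$$
\sum_{S'\ne S}\prod_xe^{\lambda_x(Y^x(S'_x)-Y^x(S_x))},
$$

where $S'$ runs through the vocabulary. Each $S'_x$ has the color of $S_x$, so every factor is at most one.

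Drop the factors of the distrusted letters and lower the other weights to $\beta^*$. This can only increase the sum. By Step 4, a word of the vocabulary is determined by its sets $S'_x$ for the letters that are not distrusted. The odds are therefore at most

$$
\prod_x\big(1+f_x(S,w)\big)-1\le e^{f(S,w)}-1\le2f(S,w).
$$

Hence $\kappa\le2f$, which is also true when $f=1$. All words of the vocabulary are good, so the expected doubt is exponentially small, uniformly in $\theta$. ∎

**Proof of Theorem 3.** Only the lower bound needs proof. Let $P$ attain the maximum in (2), and fix $R>0$ and $\eta>0$ with $R+\eta<C_{\rm ex}+\log(1-\overline p)$. If there are no such numbers, the claim is trivial. Draw $N=\lceil e^{nR}\rceil$ words $v(k)$ with all letters independent and distributed according to $P$.

For a pair $(v,w)$, let $\hat H(w)$ and $\hat H(w\mid v)$ be the entropy and conditional entropy of its empirical distribution of letters. Let $Q_{v,w}$ be the empirical conditional distribution of $w_i$ given $v_i$, where letters absent from $v$ are mapped to themselves. Used letter by letter, this channel turns $v$ into $w$ with probability $e^{-n\hat H(w\mid v)}$. There are at most $\nu=(n+1)^{q^2}$ such channels.

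In category $k$, the sender sends $v(k)$ with probability $1-n^{-2}$. Otherwise they choose one of these channels uniformly, apply it to $v(k)$ and send the result. Write

$$
\phi_k^\theta(w)=\sum_v\pi(v\mid k)\,\varepsilon^\theta(w\mid v)
$$

for the likelihood of category $k$. Keeping only the term $v=w$ gives, for every belief $\theta$,

$$
\phi_k^\theta(w)\ge\frac{(1-\overline p)^n}{n^2\nu}\,e^{-n\hat H(w\mid v(k))}.
$$

For $j\ne k$, Lemma B1 gives $\sup_\theta\phi_j^\theta(w)\le\sum_{\theta\in\Theta_n}\phi_j^\theta(w)$. Averaged over $v(j)$, each $\phi_j^\theta$ is a mixture of laws with independent and identically distributed letters. Any such law gives $w$ probability at most $e^{-n\hat H(w)}$. Doubt is at most the supremum of the posterior odds against $k$. Averaging over the other words thus yields

$$
\mathbb E[\kappa(k,w)\mid v(k)]\le n^2\nu^2\,e^{nR}\,(1-\overline p)^{-n}\,e^{-n(\hat H(w)-\hat H(w\mid v(k)))}.\tag{7}
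$$

Suppose that the sender does not slip and that $\theta$ is true. Then the pairs $(v(k)_i,\mathbf w_i)$ are independent and identically distributed, and they are independent of the other words. Their mutual information is $I(P,\theta)\ge C_{\rm ex}$. By Hoeffding's inequality and the uniform continuity of mutual information,

$$
\hat H(\mathbf w)-\hat H(\mathbf w\mid v(k))\ge C_{\rm ex}-\eta
$$

except with exponentially small probability, uniformly in $\theta$. On this event, (7) is exponentially small.

By Lemma B1, some draw of the words makes $\sup_\theta\mathbb E_\theta[\kappa(\mathbf k,\mathbf w)\mid\text{no slip}]$ exponentially small. Slips add at most $n^{-2}$ to the expected doubt. ∎

**Calculations for Section 4.4.** For $q=26$ and $\overline p=0.1$, Proposition 2 gives $C_{\rm ex}\approx2.632$. Taking $g=1$ in (4), we have $I_1(1/26)\approx0.08249$ and $\log26/h(1/26)\approx19.985$, so $C_{\rm int}\le1.649$. For any alphabet, $C_{\rm int}<D\le\mathrm{KL}(1\|0.1)=\log10$. Theorem 3 gives $C_{\rm syn}\ge C_{\rm ex}+\log0.9\ge2.526$. Division by $\log2$ yields the table. ∎
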